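# UNDERSHOOTING AND ALIGNMENT IN NEWTON METHODS OF MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The computation to be studied is the location of a maximum point $c$ of a function $f$ of $n$ variables by the steps

$$x^{(m+1)}=x^{(m)}+\delta^{(m)},\qquad \delta^{(m)}=L^{-1}(x^{(r)})\,l(x^{(m)}).\tag{1}$$

Here $l$ is the gradient of $f$, $-L$ is its Hessian, and $r\le m$ is the last iteration at which the Hessian was evaluated. The steps which share a Hessian form a *round*. Rounds of one step give the Newton method, and longer rounds give the modified Newton method.

Crockett and Chernoff [1, § 6] remark, without making the claim precise, that these steps systematically fall short, by amounts governed by the third derivatives. They propose a rule for lengthening them. In one variable the remark is easily verified for the Newton method. In several variables, as they observe, the characteristic vectors involved need not stay fixed. We ask whether the steps really do fall short in that case, and whether the errors settle into any direction at all.

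For $f$ of class $C^4$ and starts close to a nondegenerate maximum, we prove the following.

1. In two variables, if the cubic term of $f$ has no repeated factor, the Newton method undershoots at least half of the time from almost every start. The fraction one half cannot be improved.
2. In three or more variables, the Newton method overshoots at every step for an open set of cubic terms and an open set of starts.
3. In any number of variables, for a generic cubic term and almost every initial direction, sufficiently long rounds turn the error toward a fixed line. With rounds of odd length, all late steps then undershoot. The required length of round depends on $f$ and on the initial direction.

*The line in the third result is one along which the error constant is locally worst. Its selection makes the late iterations one-dimensional, and this justifies the rule of* [1] *as a final correction in $n$ variables.*

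**2. Assumptions and notation.** Throughout, $f$ is $C^4$ near $c$, $l(c)=0$, and $L(c)$ is positive definite. The method (1) commutes with affine changes of variable, so we take $c=0$ and $L(c)=I$. Then

$$f(x)=f(0)-\tfrac12|x|^2-\tfrac16p(x)+O(|x|^4),\qquad p(x)=T(x,x,x),$$

where $T$ is a symmetric trilinear form. We write $x\cdot y=\sum x_iy_i$, also for complex vectors. The symmetric matrix $T[u]$ is defined by $x\cdot T[u]y=T(u,x,y)$, and $\|T[u]\|$ is its spectral norm. We shall make constant use of the identity

$$T[u]v=T[v]u.\tag{2}$$

The error is $e^{(m)}=x^{(m)}-c$, and its direction is $u^{(m)}=e^{(m)}/|e^{(m)}|$.

The $m$th step *undershoots* if $l(x^{(m+1)})\cdot\delta^{(m)}>0$, so that $f$ is still rising at the end of the step. It *overshoots* if this quantity is negative.

Put $\beta_m=\frac12$ for the first step of a round and $\beta_m=1$ for the others. Appendix 1 shows that, for small $e^{(r)}$,

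$$e^{(m+1)}=\beta_m|e^{(r)}|\,\big(T[u^{(r)}]+E_m\big)e^{(m)},\qquad \|E_m\|=O(|e^{(r)}|),\tag{3}$$

$$l(x^{(m+1)})\cdot\delta^{(m)}=|e^{(m)}|\,|e^{(m+1)}|\,\big[u^{(m)}\cdot u^{(m+1)}+O(|e^{(r)}|)\big].\tag{4}$$

The constants do not depend on the length of the round. Formula (3) is a uniform version of [1, (22)].

**3. The Newton method in two variables.** For rounds of one step, (3) gives

$$u^{(m+1)}=\Phi(u^{(m)})+O(|e^{(m)}|),\qquad \Phi(u)=\frac{T[u]u}{|T[u]u|},\tag{5}$$

as long as $T[u^{(m)}]u^{(m)}$ stays away from zero. By (4), the step then undershoots or overshoots according to the sign of $p(u^{(m)})$, unless this number is $O(|e^{(m)}|)$.

Since $p$ is odd, it is positive on exactly half of the circle. Any bias must therefore come from the way in which $\Phi$ distributes the directions. This distribution is often chaotic, but it never favors overshooting in the long run.

THEOREM 1. *Let $n=2$, and let $p$ be nonzero and have no repeated linear factor. Apply the Newton method from a start $x^{(0)}\ne c$ sufficiently near $c$.*

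(a) *If $p$ has only one real linear factor, then of any two consecutive steps after the first, at least one undershoots.*

(b) *If $p$ has three real linear factors, then for almost every such start the proportion of undershoots among the first $M$ steps tends to a limit $F\ge\frac12$, which depends only on $p$. Moreover $F=\frac12$ if and only if $p$ is harmonic in the coordinates of* § 2.

The proof occupies Appendices 2 to 4, where $F$ is also computed.

The exceptional set in (b) cannot be omitted. If $p=\cos3\theta$ on the unit circle, then $\Phi$ sends $\theta$ to $-2\theta$, and $p=-\frac12$ along the whole orbit of $\theta=2\pi/9$. By Appendix 3, every small circle about $c$ contains a start whose directions are asymptotic to this orbit.

**4. The Newton method in three or more variables.** The orbit just described repels its neighbors. With a third variable, an orbit of overshoots can attract them.

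THEOREM 2. *For every $n\ge3$ there is a nonempty open set of cubic forms $p$ with the following property. If $f$ has such a cubic term, there is an open cone with vertex $c$ such that, from every start in the cone sufficiently near $c$, every Newton step overshoots.*

An example is constructed in Appendix 5. The function may be taken to be the polynomial $-\frac12|x|^2-\frac16p(x)-M|x|^4$, which is strongly concave for large $M$. *Thus the tendency of the Newton method to undershoot is a general fact only in one and two variables.*

**5. The modified Newton method.** Freezing the Hessian might be expected to complicate matters further. It has the opposite effect.

By (3), a round is essentially the power method for the matrix $T[u]$, where $u=u^{(r)}$. Call a characteristic value *dominant* if it is simple and exceeds all the others in absolute value. If $T[u]$ has such a value, let $\Psi(u)$ be the line of the corresponding characteristic vector. A long round ordinarily ends near this line.

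If the unit vector $v$ spans $\Psi(u)$, then (2) gives

$$\|T[u]\|=|T[u]v|=|T[v]u|\le\|T[v]\|.\tag{6}$$

Now $\|T[u]\|$ is the eventual contraction factor of the round, divided by $|e^{(r)}|$. *Hence, for infinitely long rounds, each new Hessian is at least as bad as its predecessor in proportion to its distance from the maximum.*

To deduce that the directions converge we must exclude some special forms. For the harmonic form of § 3, for instance, $T[u]$ never has a dominant value. For $n\ge2$ we call $T$ *regular* if the following conditions hold, all vectors being of unit length.

* (R1) For almost every $u$, the matrix $T[u]^2$ has distinct characteristic values, and each characteristic vector $v$ of $T[u]$ satisfies $u\cdot v\ne0$ and $\det T[v]\ne0$.
* (R2) For each $s>0$, the equations $T[u]v=sv$, $T[v]v=su$ have at most one solution $(u,v)$, apart from the sign of $v$.
* (R3) If $T[w]w=\lambda w$ with $\lambda>0$, then none of $0,\ \lambda/2,\ \lambda,\ -\lambda$ is a characteristic value of $T[w]$ restricted to $w^\perp$.

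Appendix 6 shows that *every form outside a proper algebraic subset is regular.*

THEOREM 3. *Let $T$ be regular. There is an open set $\Omega$ of lines through $c$, containing almost every line, such that for each compact $K\subset\Omega$ there are $k_0$ and $\varrho>0$ with the following property. Suppose that $0<|e^{(0)}|<\varrho$, that the line of $e^{(0)}$ belongs to $K$, and that every round has a finite length of at least $k_0$ steps.*

(a) *The lines of the $e^{(m)}$ converge to the line of a unit vector $w$, which depends only on $u^{(0)}$. The form $p$ has a strict local maximum on the unit sphere at $w$, and $\lambda=p(w)\ge\|T[u^{(0)}]\|$.*

(b) *As $m\to\infty$,*

$$e^{(m+1)}=\rho_me^{(m)}+o(|\rho_m|\,|e^{(m)}|),\qquad \rho_m=\beta_m\lambda\,(w\cdot e^{(r)}).\tag{7}$$

(c) *If infinitely many rounds have odd length, all but finitely many steps undershoot. If all rounds have even length, then all but finitely many steps undershoot from one of the starts $c\pm e^{(0)}$, and all but finitely many overshoot from the other.*

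We do not claim that a single $k_0$ serves for almost all starts. A local result does hold for short rounds, provided their length is even.

Let $\lambda_*$ be the maximum of $p$ on the unit sphere. By a theorem of Banach [2], it is also the maximum of $\|T[u]\|$ there. Hence (3) shows that a round of fixed length $k$ satisfies

$$|e^{(r+k)}|\le\big(\tfrac12\lambda_*^k+o(1)\big)\,|e^{(r)}|^{k+1}.\tag{8}$$

THEOREM 4. *Let $T$ be regular, let $p(w)=\lambda_*$ with $|w|=1$, and let all rounds have the same even length $k\ge2$. If $e^{(0)}$ is sufficiently small and $u^{(0)}$ is sufficiently near $w$, then every step undershoots and*

$$|e^{(r+k)}|\big/|e^{(r)}|^{k+1}\longrightarrow\tfrac12\lambda_*^k .$$

*If $u^{(0)}$ is instead near $-w$, the same limit holds and every step overshoots.*

Thus the worst constant in (8) is attained on an open set of starts, even when the Hessian is renewed at every second step. The proofs of Theorems 3 and 4 are in Appendices 7 and 8.

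**6. Correction of the step size.** Under the conditions of Theorem 3 we have $\delta^{(m)}=-e^{(m)}+o(|e^{(m)}|)$. So the observed ratio

$$\hat\rho_m=\frac{\delta^{(m+1)}\cdot\delta^{(m)}}{\delta^{(m)}\cdot\delta^{(m)}},$$

taken within a round, is asymptotic to $\rho_m$. By (7), $\rho_{r+1}=2\rho_r$, and $\rho_m$ is constant for the rest of the round. Put

$$h_{r+1}=1+2\hat\rho_r,\qquad h_m=1+\hat\rho_{m-1}\quad(m>r+1).$$

To first order in the observed ratio, this is the doubling rule of [1, § 6]. Since $h_m-1\sim\rho_m$, formula (7) gives

$$x^{(m)}+h_m\delta^{(m)}-c=e^{(m+1)}+(h_m-1)(e^{(m+1)}-e^{(m)})=o(|e^{(m+1)}|).$$

*A single scalar correction therefore removes the entire leading error, in all $n$ components, with no further evaluation of derivatives.* This statement concerns a correction applied to a late step of the uncorrected iteration. Repeated corrections change the later directions and are not covered.

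**7. Bibliographical remarks.** The question, the leading term of (3), and the doubling rule come from Crockett and Chernoff [1]. The order $k+1$ in (8) is due to Traub [3] and Shamanskii [4]. Global bounds for the reuse of Hessians were obtained by Doikov, Chayti and Jaggi [5]. Shea and Schmidt [6] studied the Newton method with exact line search, and observed that long steps can be profitable. These results bound the size of the error and do not determine its direction.

Limiting directions for the optimum gradient method were found by Akaike [7], whose work was extended by Forsythe [8]. Their arguments also rest on a quantity which increases along the iteration. At a singular root, Newton errors are known to approach the null space of the Jacobian [9]. I know of no earlier counterpart of Theorem 3 at a nondegenerate maximum, nor of any earlier result on the frequency of undershooting.

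The map $\Phi$ is the symmetric higher-order power method. It need not converge, although it does better under convexity or after a shift; see Kofidis and Regalia [10] and Kolda and Mayo [11]. Iterations of the type $\Psi$ have been used to compute characteristic vectors of tensors; see Benson and Gleich [12]. Inequality (6) is akin to the monotonicity of the alternating singular value method of Friedland, Mehrmann, Pajarola and Suter [13]. The comparison of a superattracting map with its leading homogeneous part, used in Appendix 3, is familiar in complex dynamics [14].

**Appendix 1.** *Proof of* (3) *and* (4). We have $L(x)=I+T[x]+O(|x|^2)$ and $l(x)=-\bar L(x)x$, where

$$\bar L(x)=\int_0^1L(tx)\,dt=I+\tfrac12T[x]+O(|x|^2).$$

Therefore

$$e^{(m+1)}=L^{-1}(e^{(r)})\,\big[L(e^{(r)})-\bar L(e^{(m)})\big]\,e^{(m)}.$$

While $|e^{(m)}|\le|e^{(r)}|$, the matrix on the right is $O(|e^{(r)}|)$. By induction the errors decrease at least geometrically, and $e^{(m)}=O(|e^{(r)}|^2)$ for $m>r$. Substitution gives (3).

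Formula (4) follows from $l(x^{(m+1)})=-e^{(m+1)}+O(|e^{(m+1)}|^2)$ and $\delta^{(m)}=-e^{(m)}+O(|e^{(r)}||e^{(m)}|)$.

**Appendix 2.** *Proof of Theorem* 1(a). Since $p$ has no repeated factor, $T[u]u=\frac13\nabla p(u)$ vanishes for no nonzero $u$, real or complex. Thus (5) holds uniformly.

A cubic with one real and two nonreal factors is linearly equivalent to $x_1^3+x_2^3$. So there are independent vectors $a,b$ with

$$p(x)=(a\cdot x)^3+(b\cdot x)^3,\qquad T[x]x=(a\cdot x)^2a+(b\cdot x)^2b.$$

The sign of $p(x)$ is that of $(a+b)\cdot x$.

Let $v=\Phi(u)=\alpha a+\beta b$, so that $\alpha,\beta\ge0$, and suppose that $p(v)\le0$. Put $A=a\cdot v$ and $B=b\cdot v$. Then $A+B\le0$ and $\alpha A+\beta B=1$. One of $A,B$ is positive, say $B$. It follows that $A^2\ge B^2$ and $\beta>\alpha$.

Put $S_a=a\cdot(a+b)$ and $S_b=b\cdot(a+b)$, whose sum is positive. From

$$0\ge A+B=\alpha(S_a+S_b)+(\beta-\alpha)S_b$$

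we get $S_b\le0$, and hence $S_a>0$. Therefore

$$(a+b)\cdot T[v]v=B^2(S_a+S_b)+(A^2-B^2)S_a>0.$$

Thus $\max\{p(\Phi u),p(\Phi^2u)\}>0$ for every unit vector $u$. By compactness this maximum is bounded away from zero, and (4) and (5) give the assertion.

**Appendix 3.** *Comparison of the Newton directions with orbits of $\Phi$.* Let $p$ have three distinct real factors. It is then linearly equivalent to $\operatorname{Re}(x_1+ix_2)^3$, so $\det T[u]<0$ for all real $u\neq0$.

Write $\Phi$ in terms of polar angles as $\theta\mapsto\varphi(\theta)$, with $\varphi$ continuous on the real line. Then

$$\varphi'(\theta)=\frac{2\det T[u]}{|T[u]u|^2}<0 .\tag{9}$$

So $\varphi$ is a diffeomorphism of the line with periodic derivative.

*We show that on each sufficiently small circle $|e^{(0)}|=\varrho$ there is a bi-Lipschitz homeomorphism $H$ of the line such that the angles $\theta_m$ of the Newton errors satisfy $\theta_m-\varphi^m(H(\theta_0))\to0$.*

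The Newton map is $\frac12T[x]x+O(|x|^3)$. Differentiating (1) shows that its Jacobian is $T[x]+O(|x|^2)$. In the coordinates $\ell=\log|x|$ and $\theta$ it therefore has the form

$$(\ell,\theta)\mapsto\big(2\ell+a(\theta),\ \varphi(\theta)\big)+O(|x|),$$

where $a$ is smooth and periodic, and the first derivatives of the remainder are also $O(|x|)$. At step $m$ the remainder and its derivatives are bounded by $\varepsilon_m=(C\varrho)^{2^m}$, for a suitable constant $C$.

Choose $A>1$ so that $|\varphi'|\ge2/A$ and one step multiplies $|d\ell|+|d\theta|$ by at most $A$. Take $\varrho$ so small that $\varepsilon_mA^{2m+1}\le2^{-m-1}$ for all $m$. With a dot denoting $d/d\theta_0$, we have

$$|\dot\theta_{m+1}-\varphi'(\theta_m)\dot\theta_m|\le\varepsilon_mA^m.$$

By induction $|\dot\theta_m|\ge A^{-m}$, and

$$\dot\theta_{m+1}=\varphi'(\theta_m)\,\dot\theta_m\,(1+\eta_m),\qquad|\eta_m|\le2^{-m-1}.$$

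For $j\le m$, telescoping gives

$$|\varphi^{j-m}(\theta_m)-\theta_j|\le\sum_{i\ge j}A^{i+1-j}\varepsilon_i\le2^{-j}.\tag{10}$$

The functions $H_m=\varphi^{-m}(\theta_m)$ converge uniformly to a function $H$, since $|H_{m+1}-H_m|\le A^{m+1}\varepsilon_m$. By (10), $|\varphi^j(H)-\theta_j|\le2^{-j}$. Finally,

$$\dot H_m=\prod_{j<m}\frac{\varphi'(\theta_j)\,(1+\eta_j)}{\varphi'(\varphi^{j-m}(\theta_m))}.$$

Since $\log|\varphi'|$ is Lipschitz, (10) confines these products between two positive constants. Hence $H$ is bi-Lipschitz.

**Appendix 4.** *Proof of Theorem* 1(b). We shall show that almost every orbit of $\Phi$ has a limiting distribution which does not depend on the orbit and gives no mass to the zeros of $p$. We then compute the mass $F$ of the set where $p>0$. Appendix 3, Fubini's theorem and (4) transfer the conclusion to almost every Newton start.

*Reduction to two cases.* The map $z\mapsto T[z]z$ induces a rational map $R$ of degree two on the complex projective line. Identify the real lines with the unit circle.

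By (9) and the identity $\Phi(-u)=\Phi(u)$, the map $R$ covers this circle twice and reverses its orientation. It therefore exchanges the disc with its exterior. Consequently the map $S$ induced by $z\mapsto\overline{T[z]z}$ is an antiholomorphic map of the disc to itself, and it agrees with $R$ on the circle.

The map $S^2$ is a Blaschke product of degree four. By the Denjoy–Wolff theorem [15, § 5], its iterates converge in the disc to a point $a$ of the closed disc. Since $S$ commutes with $S^2$, we have $S(a)=a$.

*First case: $a$ is on the circle.* Then $a$ is the line of a unit vector $w$ with $\Phi(w)=w$, and so $p(w)>0$. The fixed point $a$ of $S^2$ is attracting or parabolic. In either case $|S^m(0)-a|=O(m^{-b})$ for some $0<b<1$ [15, § 10].

By the mean value property, $S^m$ carries normalized arc length to the harmonic measure at $S^m(0)$. This measure gives mass $O(m^{-b})$ to the complement of any fixed arc about $a$. The expected proportion of the first $M$ iterates lying outside the arc is thus $O(M^{-b})$.

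Markov's inequality and the Borel–Cantelli lemma, applied with $M=2^j$, show that the proportion tends to zero almost everywhere. Since $\Phi$ sends both $w$ and $-w$ to $w$, the limiting distribution is concentrated at $w$, and $F=1$.

*Second case: $a$ is in the disc.* There is a complex vector $z$, independent of $\bar z$, with $T[z]z=\mu\bar z$ and $\mu\neq0$. Multiplying $z$ by a complex number, we arrange that $z\cdot\bar z=1$ and $\mu>0$. Multiplying $T$ by a positive number, we arrange that $\mu=1$. Put $\gamma=z\cdot z$, so that $|\gamma|<1$.

Write real vectors as $x=Zz+\bar Z\bar z$, and define $\kappa$ by $2T[z]\bar z=\kappa z+\bar\kappa\bar z$. Since $z\cdot T[z]\bar z=\bar z\cdot T[z]z=\bar\gamma$, we have $\kappa\gamma+\bar\kappa=2\bar\gamma$. Thus

$$\kappa=\frac{2(\gamma-\bar\gamma^2)}{1-|\gamma|^2}.\tag{11}$$

For $|Z|=1$, the vector $T[x]x$ has coordinate $\bar Z^2+\kappa$, and

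$$p(x)=2\operatorname{Re}(Z^3+3\bar\gamma Z).\tag{12}$$

The curve $\bar Z^2+\kappa$ winds about the origin by (9), so $|\kappa|<1$.

On lines, represented by $\zeta=Z^2$, the map $\Phi$ is the complex conjugate of

$$\zeta\,\frac{\zeta+\bar\kappa}{1+\kappa\zeta}.$$

It preserves arc length. It is also ergodic, because its square is a Blaschke product of degree four fixing the origin, and such products are ergodic for arc length [16]. By the ergodic theorem, almost every orbit of $\Phi$ is distributed like the direction of $\kappa+\omega$, with $\omega$ uniform on the unit circle.

This direction equals $Z$ when

$$\arg\omega=\arg Z+\arcsin\operatorname{Im}(\bar\kappa Z).$$

The form $p$ is positive on three arcs of total length $\pi$. Let these end, in the counterclockwise sense, at $Z_1,Z_2,Z_3$. Since $p$ is odd, they begin at the points $-Z_j$, in some order. Therefore

$$F=\frac12+\frac1\pi\sum_{j=1}^3\arcsin y_j,\qquad y_j=\operatorname{Im}(\bar\kappa Z_j).\tag{13}$$

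*The sign of the sum.* By (12), the $Z_j^2$ are the roots of $\zeta^3+3\bar\gamma\zeta^2+3\gamma\zeta+1$. Writing $Z=e^{i\phi}$ and $Z_j=e^{i\phi_j}$, we obtain

$$p=-8i\,Z_1Z_2Z_3\prod_j\sin(\phi-\phi_j),\qquad (Z_1Z_2Z_3)^2=-1.$$

The points $Z_j$ alternate with the points $-Z_j$. So they form an acute triangle, and $\sin(\phi_1-\phi_2)\sin(\phi_1-\phi_3)<0$. As $p$ decreases through $\phi_1$, it follows that $Z_1Z_2Z_3=i$.

Put $s=i(Z_1+Z_2+Z_3)$. This is the orthocenter of the acute triangle with vertices $iZ_j$, so $|s|<1$. These vertices have product $1$, and hence the sum of their pairwise products is $\bar s$. The sum of their squares then gives

$$3\bar\gamma=s^2-2\bar s.$$

If $s=0$, then $\gamma=\kappa=0$ and $F=\frac12$. In this case $|x|^2=2|Z|^2$ and $p=2\operatorname{Re}Z^3$, so $p$ is harmonic. Conversely, a harmonic $p$ is a positive multiple of $\cos3\theta$ after a rotation, and $\theta\mapsto-2\theta$ gives $F=\frac12$.

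Now let $s\ne0$. Put $\nu=|s|^2$ and $s^3=\nu(\xi+i\eta)$, so that $|\xi|,|\eta|<1$. Substitution in (11) yields

$$-\bar\kappa s=\frac{2\nu}{D}\big(N+i(1-\nu)\eta\big),$$

where

$$N=6-4\nu+(1+\nu)\xi,\qquad D=9(1-|\gamma|^2)=9-4\nu-\nu^2+4\nu\xi.$$

Consequently

$$\sum_jy_j=-\operatorname{Re}(\bar\kappa s)=\frac{2\nu N}{D},\qquad |\kappa|^2=\frac{4\nu\,[N^2+(1-\nu)^2\eta^2]}{D^2}.$$

We have $N\ge5(1-\nu)>0$, so $\kappa\ne0$. Also

$$5D-6N=9+4\nu-5\nu^2+(14\nu-6)\xi\ge3(1-\nu),$$

as one checks at $\xi=\pm1$. Thus $N(5D-6N)\ge6(1-\nu)^2\eta^2$, which is the same as

$$y_1+y_2+y_3\ge\tfrac35|\kappa|^2.\tag{14}$$

Recall that $|y_j|\le|\kappa|<1$. If no $y_j$ is negative, the sum in (13) is positive. If exactly one is negative, use

$$y\le\arcsin y\le y+(\tfrac\pi2-1)y^2\qquad(0\le y\le1).$$

The sum is then at least $(\frac35+1-\frac\pi2)|\kappa|^2>0$. If two are negative, say $y_2$ and $y_3$, then $y_1>|y_2|+|y_3|$. The sum is again positive, because $\arcsin$ is superadditive on $[0,1]$. Hence $F>\frac12$, and the proof is complete.

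**Appendix 5.** *Proof of Theorem* 2. First let $n=3$. For small $\tau\ge0$, take a basis of unit vectors with

$$u_1\cdot u_2=-\tfrac12,\qquad u_2\cdot u_3=u_3\cdot u_1=-\tau.$$

With indices taken modulo 3, define the ten entries of $T$ by

$$T(u_i,u_i,u_j)=a_i\,(u_{i+1}\cdot u_j),\qquad T(u_1,u_2,u_3)=-1,$$

where $(a_1,a_2,a_3)=(4,\frac{31}{10},\frac18)$. Then $\Phi(u_i)=u_{i+1}$.

Identify the tangent plane at $u_i$ with the space of vectors modulo $u_i$. The derivative of $\Phi$ there is $2T[u_i]/a_i$, read modulo $u_{i+1}$. For $\tau=0$ we find

$$\begin{aligned}
T[u_1]u_2&=\tfrac{16}3u_1+\tfrac83u_2-u_3,\\
T[u_1]u_3&=-\tfrac23u_1-\tfrac43u_2+\tfrac18u_3,\\
T[u_2]u_3&=\tfrac{11}{15}u_1+\tfrac{52}{15}u_2-\tfrac1{16}u_3.
\end{aligned}$$

Modulo $u_2$, the first two vectors are $y/3$ and $-y/24$, where $y=16u_1-3u_3$. So the derivative at $u_1$ has rank one. Applying $T[u_2]$, $T[u_3]$, $T[u_1]$ in turn, modulo $u_3,u_1,u_2$ respectively, gives

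$$y\ \mapsto\ \tfrac{1247}{15}u_1+\tfrac{484}{15}u_2\ \mapsto\ \tfrac{76}{75}u_2+\tfrac{67}{8}u_3\ \mapsto\ -\tfrac{161}{14400}\,y.$$

Since $8/(a_1a_2a_3)=160/31$, the multipliers of the cycle are $0$ and $-161/2790$.

For small $\tau>0$ the cycle is therefore still attracting, and now $p(u_i)=a_i\,u_i\cdot u_{i+1}<0$ for all three $i$. For $n>3$, extend $T$ by zero. The additional multipliers vanish.

The cycle has a compact neighborhood $V$ on which $p<0$ and which $\Phi$ maps into the interior of $V$. Both properties survive small changes in $T$. By (5) the directions $u^{(m)}$ remain in $V$ if $u^{(0)}\in V$ and $e^{(0)}$ is small. By (4) every step overshoots.

**Appendix 6.** *Genericity of regular forms.* We use the standard facts on dimension and smooth selection for semialgebraic sets [17]. It is enough to show that each condition fails only on a semialgebraic set of dimension less than $d$, the dimension of the space of forms. For fixed $v\ne0$, the linear map $T\mapsto T[v]$ is onto the symmetric matrices.

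(R1) The discriminant of $T[u]^2$ and the determinant of $u,T[u]u,\dots,T[u]^{n-1}u$ are nonzero polynomials in $(T,u)$. For $T$ outside a proper algebraic set they are nonzero polynomials in $u$. This gives the first two requirements.

For the third, fix unit vectors $u,v$. The condition that $T[v]u$ be a multiple of $v$ imposes $n-1$ independent linear conditions on $T[v]$. These are satisfied by an invertible symmetric matrix, namely the identity or a reflection taking $u$ to $v$. So $\det T[v]=0$ is one further condition.

The offending triples $(T,u,v)$ thus form a set of dimension at most $d+2(n-1)-n$. For $T$ outside a set of lower dimension, the offending $u$ form a set of dimension at most $n-2$.

(R2) Suppose the condition fails on a set with interior. On some open set of forms there are then two smooth families of solutions $(u_i,v_i)$, distinct apart from the sign of $v$, with a common value $s(T)=T(u_i,v_i,v_i)$.

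Each solution is a critical point of $T(u,v,v)$ on the product of spheres. So the derivative of $s$ in a direction $\dot T$ is $\dot T(u_i,v_i,v_i)$, for both $i$. Taking $\dot T=x\otimes x\otimes x$ gives

$$(u_1\cdot x)(v_1\cdot x)^2=(u_2\cdot x)(v_2\cdot x)^2\quad\text{for all }x.$$

Unique factorization yields $v_1=\pm v_2$ and $u_1=u_2$, a contradiction.

(R3) For fixed $w$, a violation imposes $n-1$ linear conditions on $T[w]$ and one further nontrivial polynomial condition. The vector $w$ has only $n-1$ parameters.

**Appendix 7.** *The iteration of $\Psi$.* Let $T$ be regular. We identify a unit vector with its line when the sign is immaterial. Call $w$ *stable* if $T[w]w=\lambda w$ with $\lambda>0$ and the remaining characteristic values of $T[w]$ lie in $(-\lambda,\lambda/2)$.

*We show that, for almost every $u_0$, the lines $u_{j+1}=\Psi(u_j)$ are all defined, consecutive ones are not perpendicular, and they converge to a stable line.*

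If $u$ satisfies (R1), then $v=\Psi(u)$ is defined. By (2), $u$ is the line of $T[v]^{-1}v$. This is a smooth function of $v$ where $\det T[v]\ne0$, so it carries null sets to null sets. Hence the preimage of a null set under $\Psi$ is null. In particular, almost every orbit satisfies (R1) at all of its points.

By (6), $\|T[u_j]\|$ increases to a limit $\lambda>0$. Let $(u,v)$ be a limit point of the pairs $(u_j,u_{j+1})$. After a choice of the sign of $u$, we have $T[u]v=\lambda v$ and $\|T[v]\|=\lambda$. Then

$$u\cdot T[v]v=\lambda,\qquad|T[v]v|\le\lambda,$$

which forces $T[v]v=\lambda u$.

By (R2), the pairs of lines have only one limit point. So $u_j\to u$ and $u_{j+1}\to v$, and the two lines coincide. Writing $w=u$, we have $T[w]w=\lambda w$ and $\|T[w]\|=\lambda$.

By (R3), the other characteristic values of $T[w]$ are $t_i\lambda$, with $|t_i|<1$ and $t_i\ne0,\frac12$. Thus $\Psi$ is smooth near $w$. For $\xi\perp w$ we have $T[\xi]w=T[w]\xi$, so the derivative of $\Psi$ at $w$ is

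$$\xi\mapsto(\lambda I-T[w])^{-1}T[w]\,\xi.$$

This map is symmetric, with characteristic values $t_i/(1-t_i)$. They are nonzero, lie in $(-\frac12,1)$ when $t_i<\frac12$, and exceed $1$ when $t_i>\frac12$.

Hence $w$ is a hyperbolic fixed point, and there are at most countably many such points. If some $t_i>\frac12$, the stable manifold theorem [18] confines the orbits which stay near $w$ to a submanifold of lower dimension. The union of all preimages of these submanifolds is null. For almost every $u_0$, therefore, the limit is stable.

Let $\Omega$ be the set of all $u_0$ having the three properties in the italicized statement. It is open, because $\Psi$ is a contraction near each stable line and is continuous wherever it is defined.

At a stable $w$, the Hessian of $p$ on the sphere is the restriction of $6T[w]-3\lambda I$ to $w^\perp$, which is negative definite. So $w$ is a strict local maximum. By (6), $p(w)=\lambda\ge\|T[u_0]\|$.

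**Appendix 8.** *Proof of Theorem* 3. Let $u$ be a line such that $\Psi(u)$ is defined and is not perpendicular to $u$. Consider a round with $u^{(r)}$ near $u$.

Let $\tau_i$ be the tangent of the angle between the line of $e^{(r+i)}$ and $\Psi(u^{(r)})$. Let $\sigma>\sigma_2$ be the two largest absolute characteristic values of $T[u^{(r)}]$. By (3), with $\varepsilon=O(|e^{(r)}|)$,

$$\tau_{i+1}\le\frac{\sigma_2\tau_i+\varepsilon(1+\tau_i)}{\sigma-\varepsilon(1+\tau_i)}.$$

In a small neighborhood of $u$, the number $\tau_0$ is bounded and $\sigma_2/\sigma\le q<1$. For small $e^{(r)}$, induction shows that the $\tau_i$ stay bounded and that

$$\tau_i\le q^i\tau_0+C|e^{(r)}|\qquad\text{for all }i\text{ in the round}.\tag{15}$$

Moreover, each step multiplies the component of the error along $\Psi(u^{(r)})$ by a nonzero number which has the sign of the dominant characteristic value.

Apply this first near a stable $w$. Let $d(\cdot)$ denote the angle from the line of $w$. There we have $d(\Psi(u))\le q_1d(u)$ with $q_1<1$, and $\tau_0\le Cd(u^{(r)})$. After enlarging $C$, a round of length $k$ satisfies

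$$d(u^{(r+k)})\le(q_1+Cq^k)\,d(u^{(r)})+C|e^{(r)}|.\tag{16}$$

All directions within the round satisfy

$$d(u^{(m)})\le C\big(d(u^{(r)})+|e^{(r)}|\big).$$

Choose $k_0$ with $q_1+Cq^{k_0}<1$. If a round begins in a small fixed neighborhood of the line of $w$, with a sufficiently small error, then (16) keeps all later rounds there. It also gives $d(u^{(m)})\to0$.

Now let $u_0\in\Omega$. Its orbit under $\Psi$ enters the interior of such a neighborhood after some number $J$ of iterations. Apply (15) near each of $u_0,\dots,u_{J-1}$. For large $k_0$, small $\varrho$, and all $u^{(0)}$ near $u_0$, the first $J$ rounds follow this orbit as closely as we please. Covering $K$ by finitely many such neighborhoods proves (a).

Part (b) follows from (a) and (3), because

$$T[e^{(r)}]=(w\cdot e^{(r)})\,(T[w]+o(1)),\qquad T[w]e^{(m)}=\lambda e^{(m)}+o(|e^{(m)}|).$$

For (c), let $s=\pm1$ be the sign of $w\cdot e^{(r)}$ in a late round of length $k$. By (7) and (4), all steps of the round undershoot if $s=1$, and all overshoot if $s=-1$. The next round has sign $s^{k+1}$. Thus the sign $+1$ is permanent, and one late round of odd length produces it.

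If all rounds have even length, each round preserves the sign of the component along $\Psi(u^{(r)})$. Consecutive lines $u_j$ are not perpendicular, so the directions obtained from $e^{(0)}$ and $-e^{(0)}$ remain nearly opposite at the beginnings of the first $J+1$ rounds. They therefore arrive near the line of $w$ with opposite signs, and these signs are then preserved.

*Proof of Theorem* 4. At the maximum, $T[w]w=\lambda_*w$. The second order condition for a maximum, Banach's theorem and (R3) together show that $w$ is stable. So its ratios $t_i$ lie in $(-1,\frac12)$.

For fixed $k$, formula (3) shows that a round beginning near $\pm w$ sends the direction $u$ to

$$\Phi_k(u)+O(|e^{(r)}|),\qquad\Phi_k(u)=\frac{T[u]^ku}{|T[u]^ku|}.$$

For even $k$, both $w$ and $-w$ are fixed by $\Phi_k$. Differentiating with the help of (2), we find that the derivative at either point is symmetric. Its characteristic values are

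$$t+t^2+\dots+t^{k-1}+2t^k=1-\frac{(1-2t)(1-t^k)}{1-t},\qquad t=t_i.$$

For $-1<t<\frac12$ and even $k$, the last fraction lies in $(0,\frac32)$. So $\Phi_k$ is a contraction near each of $\pm w$. As in (16), the directions at the beginnings of the rounds stay near the fixed point and converge to it. Formula (3) now gives the stated limit, and (4) gives the sign of every step.
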